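# Adversarially Robust Testing of Many Hypotheses on Linear and Circular Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study minimax testing of $K$ hypotheses from a sample that an adversary may move by a bounded amount. Jin and Lai solved this problem on a line for two equally likely hypotheses whose distributions cross once, and left circular attacks for future work. We solve it on both the line and the circle, for every $K$ and for all priors and distributions. The minimax success probability is $\max_r L_r/r$, where $L_r$ is the best robust success probability of a deterministic list of $r$ hypotheses. A uniform draw from such a list is optimal, and a saddle point can be computed in time linear in the alphabet size. Randomization gains a factor of at most $2-1/\lceil K/2\rceil$, which is sharp, and it gains nothing when the minimax error is below $1/2$. For list decisions, the minimax value is the least concave majorant of $r\mapsto L_r$. Segments and circles are the only compact geodesic spaces on which this identity always holds.**

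***Index Terms*—minimax problem, multiple hypothesis testing, adversarial robustness, list decoding**

## I. Introduction

Small changes to an input can reverse the decision of an accurate classifier [1]. This raises the question of how well any decision rule can do under attack. Jin and Lai [2] posed it as a minimax test on $\{1,\dots,n\}$, in which an adversary who knows the true hypothesis moves the sample by at most $\delta$. They constructed an optimal attack for two equally likely hypotheses whose Bayes decision regions before the attack are two intervals. They also proposed circular attacks as a next step. An adversary who does not know the hypothesis is considered in [3].

Much is now known through duality. Two hypotheses are covered by the theory of capacities [4] and by optimal transport [5], [6]. For $K$ hypotheses, the value is that of a fractional packing program [7], [8] or a multimarginal transport problem [9], while deterministic rules correspond to integer packings [10], [11]. The two values can differ when $K\ge3$. Gnecco Heredia et al. [10] asked for which distributions this happens and gave necessary conditions. Zhang et al. [11] showed that the largest gap over all attack models is $1/2-1/K$; the ratio of the two values in the extremal example is $K/2$. These general results leave the optimal strategies as solutions of optimization problems. Explicit classifiers have been obtained for two and three Gaussian classes [12], and a related deterministic labeling problem is solvable in polynomial time on interval graphs [13].

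Our aim is to solve the model of [2] explicitly without any assumption on the distributions, and to include the circle, where deterministic rules can be suboptimal. We obtain four results.

1. For every list size, the randomized value is the least concave majorant of the deterministic list values. One extra list entry is worth at least as much as randomization (Theorem 1).
2. For ordinary decisions, the randomized value is the maximum cycle mean of an explicit $K\times K$ matrix, and the deterministic value is its largest diagonal entry. A recursion gives both optimal strategies (Theorem 2). This contains the problem solved in [2]. It also gives an exact and efficient answer, on the circle, to the question of [10].
3. The general worst cases $1/2-1/K$ and $K/2$ improve to the sharp bounds $1/6$ and $2-1/\lceil K/2\rceil$ (Theorem 3).
4. The identity of Theorem 1 holds for all Borel distributions on segments and circles, and fails on every other compact geodesic space (Theorem 4).

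For $K=2$ the value also follows from [4]–[6], so the main contribution concerns $K\ge3$.

Several tools come from earlier work. Level sets and morphological openings are used for binary robust classification in [14], [15]. Our network resembles the flow model of offline server problems [16]. Flow and rounding methods for circular constraints appear in [17], [18], and paths that wind several times around a trellis appear in the decoding of tail-biting codes [19]. We also use max-plus eigenvectors [20], [21] and an arc coloring argument of Tucker [22].

Section II sets up the problem, and Section III determines the structure of its solution. Section IV constructs the optimal strategies. Section V establishes sharpness, Section VI works out examples, and Section VII concludes.

## II. Problem Formulation

Let $n,K\ge2$. Hypothesis $\mathcal H_k$ has prior $\pi_k>0$ and probability mass function (PMF) $\boldsymbol p_k$ on $\{1,\dots,n\}$. Put $w_k(i)=\pi_kp_{k,i}$. We identify the alphabet with $\mathbb Z/n\mathbb Z$ and extend functions on it periodically to $\mathbb Z$.

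Under $\mathcal H_k$, the adversary may move $i$ to any element, taken modulo $n$, of a nonempty *window* $W_k(i)=\{a_k(i),\dots,b_k(i)\}\subset\mathbb Z$. We assume that

$$a_k,\ b_k\text{ are nondecreasing},\qquad a_k(i+n)=a_k(i)+n,\qquad b_k(i+n)=b_k(i)+n.\tag{1}$$

The amplitude may therefore depend on the hypothesis, the position and the direction. There are two basic cases.

* *The circle:* $a_k(i)=i-\delta$ and $b_k(i)=i+\delta$.
* *The line,* as in [2]: $a_k(i)=\max\{1,i-\delta\}$ and $b_k(i)=\min\{n,i+\delta\}$ for $1\le i\le n$.

An attack $\boldsymbol A$ consists of stochastic matrices $\boldsymbol A_1,\dots,\boldsymbol A_K$ that respect the windows. It produces the masses $q_k=w_k\boldsymbol A_k$.

The decision maker outputs a list of at most $\ell$ hypotheses and succeeds if the true one is listed. Ordinary testing is the case $\ell=1$. Let $t_k(j)$ be the probability of listing $k$ after observing $j$. The set of rules is

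$$\mathcal T_\ell=\Big\{\boldsymbol t\in[0,1]^{K\times n}:\ \sum_kt_k(j)\le\ell\text{ for all }j\Big\}.$$

Its vertices are $0/1$-valued, so each of its points is realized by a random list. We call $0/1$-valued rules *deterministic*.

The success probability is $P_C(\boldsymbol A,\boldsymbol t)=\sum_{k,j}q_k(j)t_k(j)$. Its minimum over all attacks is

$$S(\boldsymbol t)=\sum_kS_k(t_k),\qquad S_k(f)=\sum_{i=1}^nw_k(i)\min_{j\in W_k(i)}f(j).$$

Define

$$V_\ell=\max_{\boldsymbol t\in\mathcal T_\ell}S(\boldsymbol t),\qquad L_\ell=\max_{\boldsymbol t\in\mathcal T_\ell\text{ deterministic}}S(\boldsymbol t).\tag{2}$$

The minimax error is $1-V_\ell$. Note that $L_0=0$ and that $L_r=1$ for $r\ge K$. Constant rules give $L_1\ge1/K$. We write $\widehat L$ for the least concave function on $[0,K]$ with $\widehat L(r)\ge L_r$ for $r=0,\dots,K$.

## III. Saddle Point Analysis

We first describe the windows through cumulative masses. Define $F_k$ on $\mathbb Z$ by $F_k(0)=0$ and $F_k(i)-F_k(i-1)=w_k(i)$. Set

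$$G_k^-(j)=F_k(\max\{i:b_k(i)\le j\}),\qquad G_k^+(j)=F_k(\max\{i:a_k(i)\le j\}),$$

$$u_k(j)=G_k^-(j)-G_k^-(j-1),\qquad c_k(j)=G_k^+(j)-G_k^-(j).$$

Thus $u_k(j)$ is the mass whose window ends at $j$, and $c_k(j)$ is the mass whose window contains both $j$ and $j+1$. Both are nonnegative and periodic, and $\sum_{j=1}^nu_k(j)=\pi_k$. Let

$$\Delta=\min_j\max_kc_k(j).$$

On the line, $c_k(0)=0$ for all $k$, so $\Delta=0$.

**Theorem 1:** Assume (1), and let $1\le\ell\le K$.

(a) We have

$$V_\ell=\widehat L(\ell).\tag{3}$$

In particular, $V_1=\max_{1\le r\le K-1}L_r/r$. For a maximizing $r$, a uniform draw from an optimal deterministic list of size $r$ is a minimax test.

(b) We have $V_\ell\le L_{\ell+1}$ and $V_\ell\le L_\ell+\Delta$. In particular, $V_\ell=L_\ell$ on the line.

The proof uses three lemmas. The first replaces minima over windows by terms that involve only adjacent symbols. For periodic $f:\mathbb Z\to[0,1]$, let

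$$J_k(f)=\sum_{j=1}^n\Big[u_k(j)f(j)-c_k(j-1)\big(f(j)-f(j-1)\big)^+\Big].$$

Define the *opening* $f^\circ(j)$ as the largest value of $\min_{W_k(i)}f$ over the windows $W_k(i)$ containing $j$. If there is no such window, put $f^\circ(j)=0$. Clearly $0\le f^\circ\le f$.

**Lemma 1:** $J_k(f)\le S_k(f)=J_k(f^\circ)$.

*Proof:* Both $J_k(f)$ and $S_k(f)$ are integrals over $\theta\in[0,1]$ of their values at the indicator of $E=\{f>\theta\}$. If $E=\mathbb Z$, both values are $\pi_k$.

Otherwise $E$ is a union of finite maximal runs $[s,e]$. The mass whose window lies in $[s,e]$ is $(G_k^-(e)-G_k^+(s-1))^+$. Summing over the runs modulo $n$ gives

$$S_k(1_E)=\sum_{[s,e]}\big(G_k^-(e)-G_k^+(s-1)\big)^+,\qquad J_k(1_E)=\sum_{[s,e]}\big(G_k^-(e)-G_k^+(s-1)\big).$$

This proves the inequality.

If $[s,e]$ contains a window $W_k(i)$, then $G_k^-(e)\ge F_k(i)\ge G_k^+(s-1)$. Hence the two sums agree when $E$ is a union of windows. The set $\{f^\circ>\theta\}$ is the union of the windows contained in $\{f>\theta\}$, and these two sets contain the same windows. Therefore $J_k(f^\circ)=S_k(f^\circ)=S_k(f)$. ∎

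Next we build a network with layers $j\in\mathbb Z/n\mathbb Z$. Layer $j$ has a hub $h_j$ and nodes $v_{1,j},\dots,v_{K,j}$. The arcs are as follows.

| Arc | Capacity | Reward per unit |
|---|---|---|
| list arc $v_{k,j-1}\to v_{k,j}$ | $1$ | $u_k(j)$ |
| idle arc $h_{j-1}\to h_j$ | $\infty$ | $0$ |
| entry arc $h_j\to v_{k,j}$ | $\infty$ | $-c_k(j)$ |
| exit arc $v_{k,j}\to h_j$ | $\infty$ | $0$ |

A *flow* $\varphi$ is a nonnegative vector on the arcs that obeys the capacities. It is a *circulation* if it is conserved at every node. A circulation sends the same amount from each layer to the next, which we call its *load*. Load is defined in the same way for signed conserved vectors.

Let $t_k^\varphi(j)$ be the flow on the list arc into $v_{k,j}$. Let $R_k(\varphi)$ be the reward from the arcs with index $k$, and put $R=\sum_kR_k$. Every flow satisfies $R_k(\varphi)\le\pi_k$.

If $\varphi$ is conserved at $v_{k,j}$, the entry arc there carries at least $(t_k^\varphi(j+1)-t_k^\varphi(j))^+$. So if $\varphi$ is conserved at $v_{k,j}$ for all $j$, then

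$$R_k(\varphi)\le J_k(t_k^\varphi)\le S_k(t_k^\varphi).\tag{4}$$

**Lemma 2:** The largest reward of a circulation of load $\ell$ is $V_\ell$. An integer circulation of load $r$ has reward at most $L_r$.

*Proof:* A circulation of load $r$ has $\boldsymbol t^\varphi\in\mathcal T_r$, so both upper bounds follow from (4).

Conversely, take an optimal $\boldsymbol t\in\mathcal T_\ell$ and put $t_k^\circ$ on the list arcs. Put the positive and negative parts of its increments on the entry and exit arcs. Put $\ell-\sum_kt_k^\circ(j)$ on the idle arc into $h_j$. This is a circulation of load $\ell$, and by Lemma 1 its reward is $\sum_kJ_k(t_k^\circ)=V_\ell$. ∎

**Lemma 3:** Some optimal circulation of load $\ell$ is either integer or of the form $g+\tau\chi$ with $0<\tau<1$. Here $g$ and $g+\chi$ are integer circulations, and $\chi$ is the signed incidence vector of a simple cycle in the underlying undirected multigraph. The load $\omega$ of $\chi$ is positive.

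*Proof:* The feasible polyhedron lies in the nonnegative orthant and the reward is bounded above. Hence there is an optimal extreme point $\varphi$. Suppose that the set $E$ of arcs with noninteger flow is nonempty. By conservation, no node meets exactly one arc of $E$.

No nonzero conserved vector supported on $E$ has load zero, since small multiples of it could be both added to and subtracted from $\varphi$. The cycle space of $E$ therefore has dimension at most one. It follows that $E$ is a single cycle of nonzero load. Orient it so that its load is positive, and let $\chi$ be its signed incidence vector.

By conservation, $\chi(e)\varphi(e)$ has the same fractional part $\tau$ for all $e\in E$. Put $g=\varphi-\tau\chi$. Each coordinate of $g$ and of $g+\chi$ is the floor or the ceiling of the corresponding coordinate of $\varphi$. Both are therefore integer circulations. ∎

*Proof of Theorem 1:* The function $S$ is concave, so mixing deterministic rules of mean list size $\ell$ gives $V_\ell\ge\widehat L(\ell)$. If the circulation of Lemma 3 is integer, then $V_\ell=L_\ell$, and (3) and (b) follow. Otherwise let $r$ be the load of $g$, so that $\ell=r+\tau\omega$.

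(a) Extend $\widehat L$ by the value $1$ beyond $K$, which keeps it concave. By Lemma 2,

$$V_\ell=(1-\tau)R(g)+\tau R(g+\chi)\le(1-\tau)L_r+\tau L_{r+\omega}\le\widehat L(\ell).$$

Since $L_0=0$, we have $\widehat L(1)=\max_{1\le s\le K}L_s/s$. The term $s=K$ can be omitted because $L_1\ge1/K$. Finally, enlarge the lists of an optimal deterministic $\boldsymbol t\in\mathcal T_s$ to size exactly $s$. The uniform draw is the rule $\boldsymbol t/s$, and $S(\boldsymbol t/s)=L_s/s$.

(b) We add only a part of the cycle to $g$. Fix a layer $j$ attaining $\Delta$. The cycle meets every layer, since $\omega\ne0$. Walk around it repeatedly, starting in layer $j$.

After $m$ steps, let $nD_m$ be the net number of layers advanced, and let $\rho_m$ be the signed reward collected. One traversal adds $\omega$ to $D_m$ and $R(\chi)$ to $\rho_m$. Hence

$$Y_m=\rho_m-D_mR(\chi)/\omega$$

is periodic. The walk is in layer $j$ exactly when $D_m$ is an integer. Among these times, choose $m_0$ to minimize $Y_m$.

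The number $\tau\omega=\ell-r$ is an integer strictly between $0$ and $\omega$, and $D_m$ moves in steps of $0$ or $\pm1/n$. So at some time $m_1>m_0$, less than one traversal later, $D_{m_1}=D_{m_0}+\ell-r$. Let $\psi$ be the signed incidence vector of the simple path between these two times. Since $Y_{m_1}\ge Y_{m_0}$, we have $R(\psi)\ge\tau R(\chi)$.

Put $\varphi'=g+\psi$. Each of its coordinates agrees with $g$ or with $g+\chi$, so it is an integer flow, and $R(\varphi')\ge V_\ell$. The path has net displacement $(\ell-r)n$. It therefore crosses from each layer to the next exactly $\ell-r$ times, counted with sign. Thus $\boldsymbol t^{\varphi'}$ is a deterministic rule in $\mathcal T_\ell$.

Conservation fails only at the two ends of the path, both in layer $j$. If the last node is not the hub, add one unit to its exit arc, at no cost. If the first node is the hub, (4) now applies to every index and gives $V_\ell\le L_\ell$.

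Otherwise the first node is some $v_{k,j}$. Adding one unit to its entry arc restores conservation there, so

$$V_\ell\le L_\ell+c_k(j)\le L_\ell+\Delta.$$

Alternatively, add $k$ to every list. Hypothesis $k$ then contributes $\pi_k\ge R_k(\varphi')$, and (4) applies to all other indices. Hence $V_\ell\le L_{\ell+1}$. ∎

## IV. Derivation of the Optimal Strategies

In this section $\ell=1$. Give a transition from label $m$ at position $j-1$ to label $k$ at position $j$ the reward

$$\gamma_j(m,k)=u_k(j)-c_k(j-1)1_{m\ne k}.$$

For $x\in\mathbb R^K$, define

$$(\Gamma_jx)_k=\max_m\{x_m+\gamma_j(m,k)\}=u_k(j)+\max\Big\{x_k,\ \max_mx_m-c_k(j-1)\Big\}.\tag{5}$$

Let $M_{km}$ be the maximum of $\sum_{j=1}^n\gamma_j(d_{j-1},d_j)$ over label sequences with $d_0=m$ and $d_n=k$. Then $\Gamma=\Gamma_n\circ\dots\circ\Gamma_1$ satisfies $(\Gamma x)_k=\max_m(M_{km}+x_m)$. The maximum cycle mean of $M$ is

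$$\lambda=\max_{1\le r\le K}\ \max_{k_1,\dots,k_r}\frac{M_{k_1k_2}+M_{k_2k_3}+\dots+M_{k_rk_1}}r .$$

We use the following standard fact [20], [21]. For every real $K\times K$ matrix $M$ there is $x\in\mathbb R^K$ with

$$\max_m(M_{km}+x_m)=\lambda+x_k\quad\text{for all }k,\tag{6}$$

and both $\lambda$ and $x$ can be computed in $O(K^3)$ arithmetic operations.

**Theorem 2:** Under (1),

$$V_1=\lambda,\qquad L_1=\max_kM_{kk}.$$

Thus randomization helps if and only if $\lambda>\max_kM_{kk}$. The strategies constructed below satisfy

$$P_C(\boldsymbol A^*,\boldsymbol t)\le\lambda\le P_C(\boldsymbol A,\boldsymbol t^*)\tag{7}$$

for all attacks $\boldsymbol A$ and all $\boldsymbol t\in\mathcal T_1$. They can be computed in $O(nK^2+K^3)$ arithmetic operations, and in $O(nK)$ on the line.

We prove the two inequalities of (7) in turn. Starting from (6), put $x(0)=x$ and $x(j)=\Gamma_jx(j-1)$ for $1\le j\le n$. Extend this sequence by $x_k(j+n)=x_k(j)+\lambda$. The recursion then holds for all $j\in\mathbb Z$, because $\Gamma_j$ commutes with adding a constant. Let $z(j)=\max_kx_k(j)$. By (5), $z$ is nondecreasing.

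### A. Step 1: Constructing the attack

Define the cumulative masses after the attack by

$$Q_k(j)=G_k^-(j)+\min\{c_k(j),\ z(j)-x_k(j)\}.\tag{8}$$

Then $G_k^-\le Q_k\le G_k^+$ and $Q_k(j+n)=Q_k(j)+\pi_k$. Equation (5) can be rewritten as

$$x_k(j)=z(j-1)+G_k^-(j)-Q_k(j-1).$$

Substituting this in (8) gives

$$Q_k(j)=\min\{G_k^+(j),\ Q_k(j-1)+z(j)-z(j-1)\}.$$

Both terms in the minimum are at least $Q_k(j-1)$. Hence

$$0\le Q_k(j)-Q_k(j-1)\le z(j)-z(j-1).\tag{9}$$

Under $\mathcal H_k$, move from $i$ to $j$ a mass equal to the length of

$$(F_k(i-1),F_k(i)]\cap(Q_k(j-1),Q_k(j)].\tag{10}$$

Suppose this length is positive. Then $G_k^+(j)\ge Q_k(j)>F_k(i-1)$, so $a_k(i)\le j$. Also $G_k^-(j-1)\le Q_k(j-1)<F_k(i)$, so $b_k(i)\ge j$. Every move is therefore allowed.

The plan is invariant under $(i,j)\mapsto(i+n,j+n)$. It thus defines an attack $\boldsymbol A^*$ with $q_k(j)=Q_k(j)-Q_k(j-1)$, where rows of zero mass are filled with any allowed move. By (9), every $\boldsymbol t\in\mathcal T_1$ satisfies

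$$P_C(\boldsymbol A^*,\boldsymbol t)\le\sum_{j=1}^n\max_kq_k(j)\le z(n)-z(0)=\lambda .$$

### B. Step 2: Constructing the decision rule

For each pair $(k,j\bmod n)$, choose a predecessor label $m$ with $x_k(j)=x_m(j-1)+\gamma_j(m,k)$. Follow predecessors until a pair first repeats. The resulting cycle has length $rn$ for some integer $r\ge1$.

Read forwards, the cycle is a label sequence $(d_j)$ of period $rn$. Its reward over one period telescopes to $r\lambda$. Since the cycle is simple, the list

$$\Lambda(j)=\{d_j,d_{j+n},\dots,d_{j+(r-1)n}\}$$

has exactly $r$ elements. Let $\boldsymbol t^*$ draw uniformly from $\Lambda(j)$.

Whenever $k\in\Lambda(j)\setminus\Lambda(j-1)$, the sequence switches to $k$ at a position congruent to $j$ and pays $c_k(j-1)$. So its reward $r\lambda$ is at most $\sum_kJ_k(rt_k^*)$. Lemma 1 gives $S(\boldsymbol t^*)\ge\lambda$. This proves (7), and hence $V_1=\lambda$.

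We turn to $L_1$. The reward of an $n$-periodic label sequence equals $\sum_kJ_k$ of the deterministic rule it defines. Hence $L_1\ge\max_kM_{kk}$.

Conversely, replace each component of an optimal deterministic rule by its opening. The result is deterministic and satisfies $\sum_kJ_k=L_1>0$. Fill every empty position with the last label preceding it on the circle. This creates no new upward step in any component, so $\sum_kJ_k$ does not decrease. We obtain an $n$-periodic label sequence, and therefore $L_1\le\max_kM_{kk}$.

### C. Algorithm

1. Compute $G_k^\pm$, $u_k$ and $c_k$ in $O(nK)$ operations.
2. Obtain column $m$ of $M$ by applying $\Gamma$ to the vector with $0$ in position $m$ and $-\infty$ elsewhere. By (5), each column costs $O(nK)$.
3. Solve (6) in $O(K^3)$ operations.
4. Compute $x(j)$, the predecessor cycle and the plan (10) in $O(nK)$ operations. For each $k$, the plan merges two ordered partitions and has $O(n)$ nonzero entries.

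On the line, $c_k(0)=0$ for all $k$, so $(\Gamma x)_k=(\Gamma0)_k+\max_mx_m$. Hence $x=\Gamma0$ solves (6) with $\lambda=\max_kx_k$, and a single pass replaces items 2 and 3. We may also choose a common predecessor for all labels at $j=1$, which forces $r=1$. This completes the proof of Theorem 2. ∎

## V. Sharpness of the Results

### A. The gain from randomization

**Theorem 3:** Under (1),

$$V_1\le\Big(2-\frac1{\lceil K/2\rceil}\Big)L_1,\qquad V_1-L_1\le\frac16 ,$$

and $V_1=L_1$ whenever $V_1>1/2$. On the circle, the first bound is attained for every $K$, and the constants $1/6$ and $1/2$ are best possible.

*Proof:* We first show that $L_r\le(2r-1)L_1$, by the coloring argument of [22]. Take an optimal deterministic rule in $\mathcal T_r$. Split each set $\{j:t_k(j)=1\}$ into maximal circular arcs, allowing the whole circle as an arc. Every symbol lies in at most $r$ arcs.

If all arcs are whole circles, give each its own color. Otherwise let $j$ be the last symbol of a proper arc. At most $r-1$ arcs contain both $j$ and $j+1$, and each of these gets its own color. The other arcs are intervals of the path $j+1,\dots,j+n$. Greedy coloring in order of left endpoints separates overlapping intervals using $r$ further colors.

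Each of the at most $2r-1$ color classes is a deterministic rule in $\mathcal T_1$. Every window on which $t_k=1$ lies in a single arc of label $k$. This proves $L_r\le(2r-1)L_1$. We also have $L_r\le1\le KL_1$.

Choose $r$ with $V_1=L_r/r$, and put $s=\lceil K/2\rceil$. If $r\le s$, then $V_1/L_1\le2-1/r\le2-1/s$. If $r>s$, then $V_1/L_1\le K/r\le2s/(s+1)\le2-1/s$. Moreover,

$$V_1-L_1\le\frac1r-\frac1{2r-1}\le\frac16,$$

because $(2r-3)(r-2)\ge0$ for integers $r$. Finally, $V_1>1/2$ forces $r=1$.

For sharpness, the case $K=2$ is immediate. Let $2\le r<K$, and take the circle with $n=2K$, $\delta=r-1$ and equal priors. Let $\boldsymbol p_k$ be the point mass at $2k$. Each symbol lies in at most $r$ of the $K$ windows that carry mass, so $L_r=1$.

Call a symbol *tight* if it has the parity of $\delta$. Each of the $K$ tight symbols lies in exactly $r$ of these windows, and each window contains $r$ tight symbols. For $\boldsymbol t\in\mathcal T_\ell$, let $s_k=\min_{W_k(2k)}t_k$. Summing the list constraints over the tight symbols gives $r\sum_ks_k\le\ell K$. Consequently, for $\ell\le r$,

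$$V_\ell=\frac\ell r,\qquad\frac\ell K\le L_\ell\le\frac1K\Big\lfloor\frac{\ell K}r\Big\rfloor.\tag{11}$$

For $K=2r-1$, this gives $L_1=1/K$ and $V_1/L_1=2-1/r$. For $K=3$, it gives $V_1=1/2$ and $L_1=1/3$.

For $K=2r$, add a copy of one hypothesis to the example with $2r-1$ hypotheses, again with equal priors. All windows meet pairwise, so $L_1=1/K$. Since $L_r\ge(2r-1)/K$, the ratio is again attained. ∎

The same family shows that two features of Theorem 1 cannot be improved.

* Take $r=K-1$. Equality in the count forces $\sum_{k\ne m}s_k=1$ for every $m$, so $s_k=1/(K-1)$. Every minimax test is then uniform on $K-1$ hypotheses at each tight symbol.
* Take $r=\ell m+1$ and $K=(\ell+1)m+1$. Then $\ell K/r=\ell+1-1/r$ and $\Delta=1/K$, so (11) gives $V_\ell-L_\ell=(1-1/r)\Delta$. Letting $m\to\infty$ shows that the coefficient of $\Delta$ is optimal for every $\ell$.

### B. The spaces on which the identity holds

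Let $\mathcal X$ be a compact geodesic metric space with more than one point. The hypotheses are now Borel distributions, and the windows are closed balls of radius $\delta>0$. Define $V_\ell$ and $L_\ell$ as in (2), with infima over balls and suprema over Borel rules. The infimum over a ball is a universally measurable function of its center, so $S$ is well defined.

**Theorem 4:** The following are equivalent.

(i) $\mathcal X$ is a segment or a circle with its arc length metric.

(ii) Identity (3) holds for all $K$, $\ell$, $\delta$, priors and Borel distributions.

(iii) Identity (3) holds for $K=3$ and $\ell=2$, for all $\delta$, priors and finitely supported distributions.

*Proof:* (i)⇒(ii). Mixing gives $V_\ell\ge\widehat L(\ell)$. For the reverse inequality, take any rule and round its values down to multiples of $\varepsilon$. This loses at most $\varepsilon$. Replace each component by its opening with respect to balls, which preserves feasibility and the value of $S$.

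Each superlevel set is now a union of balls. Balls are arcs whose lengths are bounded below, so each such set has finitely many components. The rule is therefore constant on the cells of a partition of $\mathcal X$ into finitely many points and open arcs. Let $N$ be the number of cells.

On the circle, lift the partition and the balls to $\mathbb R$. In either case, a ball meets a block of consecutive cells, and the first and last indices of the block are nondecreasing in the center. At most $2N$ blocks occur per period. Group the centers by their block, and treat these groups as input symbols. Duplicate each cell, and repeat windows with zero mass as needed, so that both alphabets have $2N$ symbols.

This finite model satisfies (1). Its deterministic values are at most those on $\mathcal X$, since a rule can be transferred to $\mathcal X$ by using the first copy of each cell. Theorem 1 therefore bounds the success of our rule by $\widehat L(\ell)$. Let $\varepsilon\to0$.

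(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose first that there are a geodesic segment $\sigma$ and a point $\zeta\notin\sigma$ that has a nearest point $o$ on $\sigma$ other than an endpoint. We show that (iii) fails.

Take $\varepsilon$ small and set $\delta=2\varepsilon$. Let $y_1,y_2\in\sigma$ lie at distance $3\varepsilon$ on the two sides of $o$. On a geodesic from $o$ to $\zeta$, let $y_0$ and $y_3$ lie at distances $\varepsilon$ and $5\varepsilon$ from $o$. Choose $y_4$ at distance greater than $8\varepsilon$ from $y_0$.

Then $y_0$ is within $4\varepsilon$ of $y_1,y_2,y_3$, whereas $\operatorname{dist}(y_1,y_2)=6\varepsilon$ and $\operatorname{dist}(y_3,\sigma)=5\varepsilon$. Let $B_m$ be the $\delta$-ball around $y_m$. The ball $B_0$ meets $B_1,B_2,B_3$, and all other pairs of balls are disjoint.

Measure joint masses in units of $1/23$. Give hypothesis $k\in\{1,2,3\}$ mass $4$ at $y_k$ and mass $1$ at $y_0$. Also give each of hypotheses $1$ and $2$ mass $4$ at $y_4$.

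A deterministic list of size one loses an atom at $y_4$, so $L_1\le19$. A deterministic list of size two that protects all the heavy atoms cannot protect two light ones. Indeed, if $k$ is the third label, a point of $B_0\cap B_k$ would need all three labels. Hence $L_2\le21$. Together with $L_0=0$ and $L_3=23$, this shows that $L_r\le17+2r$, so $\widehat L(2)\le21$.

Now consider the following rule in $\mathcal T_2$. On $B_k$, for $k=1,2,3$, list $k$ with probability $1$ and each other label with probability $1/2$. On $B_4$, list $\{1,2\}$. Elsewhere, list each label with probability $1/2$. Its success is at least $21.5$, contradicting (iii).

So no such pair $(\sigma,\zeta)$ exists. Every point sufficiently close to a non-endpoint of a geodesic segment must then lie on that segment. Thus every segment, with its endpoints removed, is open in $\mathcal X$.

Take any $\xi\in\mathcal X$ and a unit speed segment $\sigma$ of length $D>0$ starting at $\xi$. If $\sigma$ is a neighborhood of $\xi$, then $\xi$ has a half-open interval as a neighborhood. Otherwise choose $\zeta\notin\sigma$ with $\eta=\operatorname{dist}(\xi,\zeta)<D/3$. A geodesic from $\sigma(\eta)$ to $\zeta$ must leave $\sigma$ through an endpoint. Its length is at most $2\eta<D-\eta$, so it passes through $\xi$. Then $\xi$ has an open interval as a neighborhood.

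Therefore $\mathcal X$ is a compact connected one-dimensional manifold, possibly with boundary, that is locally isometric to intervals. Since its metric is geodesic, (i) holds. ∎

The intersection pattern of $B_0,\dots,B_4$ can also be realized by intervals of unequal lengths. Hence the monotonicity in (1) cannot be dropped from Theorem 1, even on a line.

## VI. Numerical Results

We revisit the example of [2], with equal priors, $\delta=1$ and

$$\boldsymbol p_1=\tfrac1{103}[9,10,20,29,13,7,3,5,3,4],\qquad\boldsymbol p_2=\tfrac1{103}[8,7,3,8,6,16,20,21,7,7].$$

Let $\boldsymbol p_1'$ be $\boldsymbol p_1$ with entries $1$ and $4$ exchanged. On the line, the minimax errors for $(\boldsymbol p_1,\boldsymbol p_2)$ and $(\boldsymbol p_1',\boldsymbol p_2)$ are $83/206$ and $76/206$, as reported in [2]. That paper suggested the boundary as a possible cause of the difference.

On the circle, an optimal attack on the first pair yields

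$$q_1=\tfrac1{206}[7,8,7,10,29,13,7,3,12,7],\qquad q_2=\tfrac1{206}[7,8,7,10,23,13,7,3,18,7].$$

Here $\sum_j\max_kq_k(j)=109/206$. Choosing $\mathcal H_2$ exactly on $\{6,\dots,9\}$ guarantees this success probability, so the minimax error is $97/206$.

For the second pair, an optimal attack yields

$$q_1=\tfrac1{206}[7,15,10,20,9,13,7,7,8,7],\qquad q_2=\tfrac1{206}[7,15,10,7,9,13,7,7,21,7].$$

The matching rule chooses $\mathcal H_2$ exactly on $\{5,\dots,9\}$, and the minimax error is $90/206$.

Removing the boundary thus raises both errors by $14/206$. At this amplitude, the boundary does not explain the difference between the two pairs.

## VII. Conclusion

We have solved the single-sample minimax test under bounded attacks on linear and circular alphabets, for any number of hypotheses and arbitrary distributions. An optimal test draws uniformly from a deterministic list, and an optimal attack follows from a max-plus eigenvector. We have also found the largest possible gain from randomization. For list decisions, the value is the concave majorant of the deterministic values, and this identity characterizes segments and circles among compact geodesic spaces.
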